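\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\bPhi}{\bm\Phi}
\newcommand{\tPhi}{\tilde{\bm\Phi}}
\newcommand{\tY}{\tilde{\bm Y}}
\newcommand{\tX}{\tilde{\bm X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title{A short proof of the robustness of orthogonal matching pursuit\\
for multiple measurement vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Ding, Chen, and Gu on orthogonal matching pursuit
for multiple measurement vectors (OMPMMV). The theorem guarantees support recovery and bounds the
error when both the measurements and the sensing matrix are perturbed. The proof compares the
correlations computed by the algorithm directly with its current error. One least squares
inequality controls both the perturbation and the final error, and one application of the
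Cauchy--Schwarz inequality shows that each selected index is correct. No projected sensing matrix
or perturbation bound for projectors is needed. The same argument works under a weaker hypothesis
and reaches the known sharp threshold in the noiseless case.
\end{abstract}

\section{Introduction}

A central task in compressive sensing is to determine a sparse vector $\bm x$ from a few linear
measurements $\bm y=\bPhi\bm x$. When several vectors with a common support are measured by the
same matrix, one obtains the multiple measurement vectors (MMV) problem
\begin{equation}
\bm Y=\bPhi\bm X,\qquad \bPhi\in\mathbb C^{m\times n},\quad \bm X\in\mathbb C^{n\times L}.
\end{equation}
The signal $\bm X$ is $k$-sparse, meaning that at most $k$ of its rows are nonzero. A standard
greedy method for this problem is OMPMMV \cite{Cotter,Chen}, which becomes orthogonal matching
pursuit (OMP) when $L=1$.

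In practice the algorithm receives only perturbed data,
\begin{equation}\label{model}
\tY=\bm Y+\bm B,\qquad \tPhi=\bPhi+\bm E.
\end{equation}
Ding, Chen, and Gu \cite{DCG} showed that OMPMMV still finds the support of $\bm X$ under a
condition on the restricted isometry property (RIP) of $\bPhi$, and they bounded the recovery
error. Their proof follows Davenport and Wakin \cite{DW}. It projects the selected columns out of
$\bPhi$, uses an RIP for the projected matrix, and compares the perturbed correlations with the
unperturbed ones. This takes six lemmas, together with an estimate for the difference of two
projectors that is imported from the preprint of \cite{DCG2}.

In this paper the same theorem, with the same constants, is proved directly from the definitions.
The starting point is an identity. If $\bm X^l$ is the current estimate and
$\bm R^l=\tY-\tPhi\bm X^l$ is its residual, then
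\begin{equation}\label{identity}
\tPhi^*\bm R^l=\bPhi^*\bPhi(\bm X-\bm X^l)
+\big(\bm E^*\bm R^l+\bPhi^*\bm B-\bPhi^*\bm E\bm X^l\big).
\end{equation}
The RIP of $\bPhi$ applies to the first term as it stands. In the bracket, $\bm E$ acts only on
the residual and on the solution of a least squares problem, and both are bounded in terms of the
data $\tY$.

\subsection{Notations and Assumptions}

For a matrix $\bm U$, we write $\bm U(j)$ for its $j$th row, $\supp(\bm U)$ for the set of indices
of its nonzero rows, and $\bm U^*$ for its conjugate transpose. The submatrices formed by the rows
and by the columns indexed by $T$ are $\bm U|_T$ and $\bm U_T$, respectively. A norm $\|\cdot\|$
without subscript is the Frobenius norm, which for a row is the Euclidean norm. The spectral norm
is $\|\cdot\|_2$, and $\|\bm U\|_2^{(k)}=\max_{|T|=k}\|\bm U_T\|_2$.

Throughout, $1\le k<n$ and $\bm X\ne\bm 0$ is $k$-sparse. We put
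\[
S=\supp(\bm X),\qquad s=|S|,\qquad t_0=\min_{j\in S}\|\bm X(j)\|.
\]
As in \cite{DCG}, the perturbations obey
\begin{equation}\label{levels}
\|\bm E\|_2\le\eps_0\|\bPhi\|_2,\qquad
\|\bm E\|_2^{(k)}\le\eps\|\bPhi\|_2^{(k)},\qquad
\|\bm B\|\le\eps_b\|\bm Y\|.
\end{equation}
In \cite{DCG} all three levels are taken to be much smaller than $1$. We need only
\begin{equation}\label{small}
(1+\eps)^2<3/2,\qquad \eps_b\le1.
\end{equation}
The first inequality says that the denominator in (\ref{eh}) below is positive.

\section{Background}

\subsection{Orthogonal Matching Pursuit for MMV (OMPMMV)}

Table~\ref{alg} gives the algorithm as it runs on the perturbed data. Ties may be broken in any
way.

\begin{table}[ht]
\caption{The OMPMMV Algorithm}\label{alg}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
\textbf{Input} & $\tY$, $\tPhi$, $k$\\
\textbf{Start} & $\Lambda^0=\emptyset$, $\bm X^0=\bm 0$, $\bm R^0=\tY$\\
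\textbf{For} $l=1,\ldots,k$ & \\
\quad match & $\bm H^l=\tPhi^*\bm R^{l-1}$\\
\quad identify & $\Lambda^l=\Lambda^{l-1}\cup\{j\}$, where $j$ maximizes $\|\bm H^l(j)\|$\\
\quad update & $\bm X^l$ minimizes $\|\tY-\tPhi\bm U\|$ subject to
               $\supp(\bm U)\subseteq\Lambda^l$\\
 & $\bm R^l=\tY-\tPhi\bm X^l$\\
\textbf{Output} & $\tX=\bm X^k$\\
\hline
\end{tabular}
\end{table}

Two properties of the update step will be used. For $0\le l\le k$,
\begin{equation}\label{ls}
(\tPhi^*\bm R^l)|_{\Lambda^l}=\bm 0,\qquad
\|\bm R^l\|\le\|\tY\|\le(1+\eps_b)\|\bm Y\|.
\end{equation}
The first is the system of normal equations. The second holds because $\bm U=\bm 0$ is admissible
in the minimization.

\subsection{The Restricted Isometry Property (RIP)}

Let $\delta=\delta_{k+1}$ be the restricted isometry constant of $\bPhi$ of order $k+1$. It is the
least $\delta\ge0$ for which
$(1-\delta)\|\bm u\|^2\le\|\bPhi\bm u\|^2\le(1+\delta)\|\bm u\|^2$ for all $(k+1)$-sparse vectors
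$\bm u$. Equivalently, it is the least number for which
\begin{equation}\label{gram}
\|\bPhi_T^*\bPhi_T-\bm I\|_2\le\delta\qquad\text{whenever } |T|\le k+1.
\end{equation}
Applying the definition and (\ref{levels}) to each column of a $k$-sparse matrix $\bm U$ gives
\begin{equation}\label{rip}
\sqrt{1-\delta}\,\|\bm U\|\le\|\bPhi\bm U\|\le\sqrt{1+\delta}\,\|\bm U\|,\qquad
\|\bm E\bm U\|\le\eps\sqrt{1+\delta}\,\|\bm U\|.
\end{equation}

\section{Contributions}

\noindent\textbf{Theorem 1 (\cite{DCG}, Theorem 1):}\quad
Let OMPMMV be run on the data (\ref{model}) under the assumptions of Section~1.1, and put
\begin{equation}\label{eh}
\eps_h=\left[\frac{9(2+\eps)\eps}{12-8(1+\eps)^2}
\Big(\|\bPhi\|_2^4+\frac23\|\bPhi\|_2^2\Big)
+\eps_0+\eps_b+\eps_0\eps_b\right]\|\bPhi\|_2\|\bm Y\|.
\end{equation}
Suppose that
\begin{equation}\label{hyp}
\delta_{k+1}<Q(k,t_0/\eps_h).
\end{equation}
Then the support is recovered exactly within $k$ iterations, namely $\Lambda^s=S$, and
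\begin{equation}\label{err}
\|\tX-\bm X\|/\|\bm X\|\le(\eps+\eps_b)F(\delta_{k+1}).
\end{equation}
In particular,
\begin{equation}\label{err2}
\|\tX-\bm X\|/\|\bm X\|<(\eps+\eps_b)F(1/\sqrt k)
\end{equation}
whenever the right side is defined and nonzero. Here
\[
Q(u,v)=\frac1{2\sqrt u+1}-\frac{4\sqrt u}{2\sqrt u+1}\cdot\frac1{(2+1/\sqrt u)v-2},\qquad
F(w)=\sqrt{\frac{1+w}{2-(1+w)(1+\eps)^2}}.
\]
Both functions are taken where their denominators are positive, and
$Q(k,\infty)=1/(2\sqrt k+1)$ covers the case $\eps_h=0$.

\medskip
\textit{Remark 1:} The statement spells out three conventions that are implicit in \cite{DCG}.
First, if $s<k$, the support is complete after $s$ iterations. Later iterations may add further
indices, but the error bounds still hold for the output $\bm X^k$. Second, if $\eps+\eps_b=0$, the
strict inequality (\ref{err2}) is impossible, and (\ref{err}) gives $\tX=\bm X$.

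Third, the denominator in $Q$ must be positive, as the proof of Lemma~6 in \cite{DCG} also
requires. When it is negative one has $Q>1$, and no recovery guarantee is possible. To see this,
take $k=2$, $L=1$, $\delta_3<1$, $\eps=\eps_0=0$, a fixed $\eps_b>0$, and $\tY=\bPhi\bm e_1$,
where $\bm e_i$ is the $i$th coordinate vector. For small $t>0$, both $\bm e_1+t\bm e_2$ and
$\bm e_1+t\bm e_3$ are consistent with (\ref{levels}) and make the denominator negative, yet their
supports differ.

\medskip
\textit{Remark 2:} Several ingredients of the proof are known. Needell and Tropp \cite{NT} treat
the correlations as a proxy for the current error. Maleh \cite{Maleh} analyzes OMP by expressing
the residual through that error, and his argument, which covers $L=1$ and $\bm E=\bm 0$, is the
closest to ours. The lower bound for $\tPhi$ on sparse signals that is rederived in Lemma~1 is due
to Herman and Strohmer \cite{HS}, and \cite{DCG} uses it for the final error.

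The simplification here has two parts. With the splitting (\ref{identity}), the lower bound that
is needed anyway for the final error also yields $\eps_h$, so the projector estimate disappears.
The single inequality (\ref{cs}) then replaces the analysis of the projected matrix.

\medskip
\textit{Remark 3:} General perturbations were studied further in
\cite{DCG2,DCG3,Xu,Liu}. For $L=1$, the published version of \cite{DCG2} absorbs $\bm E\bm X$ into
the noise and imposes the RIP on $\tPhi$. To reach Theorem~1 by that route, one must also estimate
the isometry constant of order $k+1$ of $\tPhi$ and compare the resulting condition with
(\ref{hyp}). The block sparse analysis in \cite{Liu} works with projections and Schur complements.
The proof below needs none of these steps.

\medskip
Although the aim is simplicity, the proof uses less than (\ref{hyp}). It therefore has the
following two corollaries.

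\medskip
\noindent\textbf{Corollary 1:}\quad
Theorem~1 remains true if (\ref{hyp}) is replaced by the weaker condition
\begin{equation}\label{weak}
\delta\le\frac13\qquad\text{and}\qquad \sqrt{k+1}\,\delta+\sqrt2\,\frac{\eps_h}{t_0}<1.
\end{equation}

Condition (\ref{hyp}) forces $t_0>2\sqrt k\,\eps_h$, whereas the coefficient of $\eps_h/t_0$ in
(\ref{weak}) does not grow with $k$.

\medskip
\noindent\textbf{Corollary 2:}\quad
Suppose that $\bm E=\bm 0$ and
\begin{equation}\label{noE}
\sqrt{2(1+\delta)}\,\|\bm B\|<\big(1-\sqrt{k+1}\,\delta\big)t_0.
\end{equation}
Then $\Lambda^s=S$. In particular, without perturbations, $\delta_{k+1}<1/\sqrt{k+1}$ implies
$\tX=\bm X$.

\medskip
The threshold $1/\sqrt{k+1}$ is not new. Mo \cite{Mo} proved that it is sufficient and sharp for
OMP; see \cite{Li} for the MMV setting. For $L=1$, Wen et al.\ \cite{Wen} (Th.~1) proved the noisy
statement with $2$ in place of the smaller factor $\sqrt{2(1+\delta)}$. Their result also covers a
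stopping rule based on the residual, which is not considered here.

\section{Proofs}

\subsection{Some Lemmas}

The function $F$ is strictly increasing. By (\ref{small}), it is defined on $[0,1/3]$, and it is
at least $1$ there.

\medskip
\noindent\textbf{Lemma 1:}\quad
Let $\delta\le1/3$ and $0\le l\le k$. If $\supp(\bm U)\subseteq\Lambda^l$, then
\[
\sqrt{1+\delta}\,\|\bm X^l-\bm U\|\le F(\delta)\,\|\tY-\tPhi\bm U\|.
\]

\begin{proof}
The matrix $\bm D=\bm X^l-\bm U$ is supported in $\Lambda^l$. By (\ref{ls}), the two terms of
$\tY-\tPhi\bm U=\bm R^l+\tPhi\bm D$ are orthogonal. Hence, by (\ref{rip}),
\begin{align*}
\|\tY-\tPhi\bm U\|^2\ge\|\tPhi\bm D\|^2
&\ge\|\bPhi\bm D\|^2-2\|\bPhi\bm D\|\,\|\bm E\bm D\|\\
&\ge\big(1-\delta-2\eps(1+\delta)\big)\|\bm D\|^2
\ge\big(2-(1+\delta)(1+\eps)^2\big)\|\bm D\|^2.\qedhere
\end{align*}
\end{proof}

\noindent\textbf{Lemma 2:}\quad
Let $\delta\le1/3$ and $0\le l<k$. Then
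$\|\bm H^{l+1}-\bPhi^*\bPhi(\bm X-\bm X^l)\|\le\eps_h$.

\begin{proof}
We have $\bm H^{l+1}=\bPhi^*\bm R^l+\bm E^*\bm R^l$ and
$\bm R^l=\bPhi(\bm X-\bm X^l)+\bm B-\bm E\bm X^l$. This gives (\ref{identity}), and it remains to
bound the bracket there. By (\ref{levels}) and (\ref{ls}),
\[
\|\bm E^*\bm R^l+\bPhi^*\bm B\|\le(\eps_0+\eps_b+\eps_0\eps_b)\|\bPhi\|_2\|\bm Y\|.
\]
By (\ref{rip}), Lemma~1 with $\bm U=\bm 0$, and $\|\tY\|\le2\|\bm Y\|$,
\[
\|\bPhi^*\bm E\bm X^l\|\le\eps\sqrt{1+\delta}\,\|\bPhi\|_2\|\bm X^l\|
\le2\eps F(\delta)\|\bPhi\|_2\|\bm Y\|.
\]
These two bounds add up to at most $\eps_h$, because
\[
2\eps F(\delta)\le(2+\eps)\eps\,F(1/3)^2=\frac{9(2+\eps)\eps}{12-8(1+\eps)^2}\cdot\frac89
\]
and $\|\bPhi\|_2^2\ge1-\delta\ge\frac23$ gives $\frac89\le\|\bPhi\|_2^4+\frac23\|\bPhi\|_2^2$.
\end{proof}

\subsection{Proof of Theorem 1}

\begin{proof}
\emph{The hypothesis implies (\ref{weak}).}
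Put $q=1/(2\sqrt k)-\eps_h/t_0\le1/2$. Combining the fractions in $Q$ gives
$Q(k,t_0/\eps_h)=q/(1+q)$, and positivity of the denominator in $Q$ means that $1+q>0$. So
(\ref{hyp}) forces $q>0$, and therefore $\delta<1/3$ and $\delta<q$. The last inequality gives
$2\sqrt k\,(\delta+\eps_h/t_0)<1$. Since $\sqrt2\le\sqrt{k+1}\le2\sqrt k$, (\ref{weak}) follows.

\smallskip
\emph{Support recovery.}
It suffices to show that whenever $l<s$ and $\Lambda^l\subseteq S$, the next selected index $j$
lies in $S\setminus\Lambda^l$. Write
\[
\bm Z=\bm X-\bm X^l,\qquad \bm H=\bm H^{l+1},\qquad r=|S\setminus\Lambda^l|,\qquad T=S\cup\{j\}.
\]
Then $1\le r\le k$. The matrix $\bm Z$ is supported in $S$ and agrees with $\bm X$ on
$S\setminus\Lambda^l$, so $\|\bm Z\|\ge\sqrt r\,t_0$. Lemma~2 and (\ref{gram}) give
\begin{equation}\label{proxy}
\|(\bm H-\bm Z)|_T\|\le\|(\bPhi_T^*\bPhi_T-\bm I)\,\bm Z|_T\|+\eps_h
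\le\delta\|\bm Z\|+\eps_h.
\end{equation}
By (\ref{ls}), $\bm H$ vanishes on $\Lambda^l$. Its $j$th row has the largest norm, so
$\|\bm H|_S\|\le\sqrt r\,\|\bm H(j)\|$.

Suppose that $j\notin S\setminus\Lambda^l$. Either $j\notin S$ and $\bm Z(j)=\bm 0$, or
$j\in\Lambda^l$ and $\bm H(j)=\bm 0$. In both cases
$\|\bm H(j)\|^2+\|(\bm H-\bm Z)|_S\|^2=\|(\bm H-\bm Z)|_T\|^2$. The triangle and Cauchy--Schwarz
inequalities now give
\begin{equation}\label{cs}
\|\bm Z\|\le\sqrt r\,\|\bm H(j)\|+\|(\bm H-\bm Z)|_S\|\le\sqrt{r+1}\,\|(\bm H-\bm Z)|_T\|.
\end{equation}
Inserting (\ref{proxy}) and dividing by $\|\bm Z\|$, we obtain
\[
1\le\sqrt{r+1}\,\delta+\sqrt{\frac{r+1}{r}}\,\frac{\eps_h}{t_0}
\le\sqrt{k+1}\,\delta+\sqrt2\,\frac{\eps_h}{t_0},
\]
which contradicts (\ref{weak}). Hence $\Lambda^s=S$.

\smallskip
\emph{Recovery error.}
Since $S\subseteq\Lambda^k$, Lemma~1 applies with $l=k$ and $\bm U=\bm X$. Together with
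(\ref{levels}) and (\ref{rip}), it gives
\[
\sqrt{1+\delta}\,\|\tX-\bm X\|\le F(\delta)\|\bm B-\bm E\bm X\|
\le F(\delta)(\eps_b+\eps)\sqrt{1+\delta}\,\|\bm X\|.
\]
This is (\ref{err}). Finally, (\ref{weak}) gives $\delta<1/\sqrt k$, so (\ref{err2}) follows from
the strict monotonicity of $F$.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}
The proof above uses (\ref{hyp}) only to derive (\ref{weak}), which proves Corollary~1.

For Corollary~2, let $\bm E=\bm 0$. The bracket in (\ref{identity}) is then $\bPhi^*\bm B$, and
$\|\bPhi_T^*\bm B\|\le\sqrt{1+\delta}\,\|\bm B\|$ for $|T|\le k+1$. So (\ref{proxy}) holds with
$\sqrt{1+\delta}\,\|\bm B\|$ in place of $\eps_h$, without either lemma and without the
restriction $\delta\le1/3$. By (\ref{cs}), a wrong selection would contradict (\ref{noE}), so
$\Lambda^s=S$. If also $\bm B=\bm 0$, then $S\subseteq\Lambda^k$ gives
$\bPhi(\bm X-\tX)=\bm R^k=\bm 0$. As $\bm X-\tX$ is $k$-sparse and $\delta<1$, (\ref{rip}) gives
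$\tX=\bm X$.
\end{proof}

\section{Conclusion}

The robustness theorem of \cite{DCG} follows from the identity (\ref{identity}), one least squares
inequality used twice, and the Cauchy--Schwarz step (\ref{cs}). The proof is self-contained,
applies to complex data, and is the same for every number of measurement vectors. It also weakens
the hypothesis on the smallest nonzero row of the signal and recovers the sharp noiseless
condition $\delta_{k+1}<1/\sqrt{k+1}$.

\end{document}
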